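# A sharp computational threshold for θ-augmented inference on the margins of a two-way table

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of θ-augmentation reweights a Bayesian proposal model so that a functional receives a prescribed prior. Its authors left open how to carry out the computation for a high-dimensional functional. We show that this is intractable in a very simple model. The data form a $K\times K$ table, the proposal is a Dirichlet process with uniform base distribution and precision $\phi$, and the two margins receive a uniform prior. For $1/K\le\phi\le(1-\epsilon)K$, sampling the posterior of the margins to any fixed total variation error below $1/2$ is NP-hard in the worst case, even with polynomially many observations. For $(1+\epsilon)K\le\phi\le K^2$, a single Dirichlet draw suffices, provided the empirical margins are at least inverse polynomial in $K$ and the sample size exceeds $K^{C\log K}$. Hardness persists under these two conditions, so for such tables the threshold $\phi=K$ is sharp. The lower bound comes from a failure of asymptotic normality at tied margins, which we determine exactly.

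*Keywords:* Contingency table; Dirichlet process; Functional parameter; NP-hardness.

## 1 Introduction

The subject of this paper is the cost of imposing a subjective prior on a functional $\theta(F)$ of an unknown distribution. Suppose that a proposal model $\Pi$ induces the density $q$ for $\theta$, whereas we want the density $p$. Meng and Stephens (2022) reweight $\Pi$ by $p/q$ and call the result a θ-augmented model. If $q_n$ is the posterior density of $\theta$ under the proposal, the target posterior is proportional to $p\,q_n/q$. The same construction underlies the marginally specified priors of Kessler, Hoff and Dunson (2015), who apply it to the margins of contingency tables, and the conditional Dirichlet process of Lee et al. (2025).

Meng and Stephens sample from the target by a Metropolis–Hastings algorithm, replacing $q$ by a kernel estimate that is available in up to six dimensions. They call for algorithmic or theoretical work on higher dimensions. They also suggest a Dirichlet proposal with small precision, and argue that under regularity conditions the target and proposal posteriors agree in large samples. One might therefore hope that a better algorithm could avoid density estimation, or that enough data would make the weight irrelevant.

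We show that both hopes fail when the precision is small. Our model has a linear functional, a uniform base distribution and a uniform prior, so the only input to the hard problem is the table of counts. We also find the precision at which the second hope is restored. For a $K\times K$ table it is $\phi=K$, far below the value $\phi=K^2$ at which the Dirichlet density becomes log-concave.

We know of no earlier computational lower bound for these priors. The closest result is that of Sontag and Roy (2011), who prove that posterior sampling in latent Dirichlet allocation is NP-hard for a very small Dirichlet parameter, with the topics as part of the input. They exploit the preference of the prior for sparse solutions. In our setting the data keep every cell probability away from zero, and sparse tables act only through the denominator $q$.

Several of our tools have precedents. The combinatorial problem we reach is a penalized form of minimum common integer partition, and our reduction from three-dimensional matching follows the approach of Chen et al. (2008). The singularity exponent of $q$ is analogous to the learning coefficient of Watanabe (2009), which Kosta and Windisch (2024) compute for hyperplane arrangements. To recover it from posterior draws we adapt the telescoping argument of Jerrum, Valiant and Vazirani (1986); Watanabe (2013) estimates learning coefficients from tempered posteriors in a related way. The main new work lies in estimates for $q$ that are uniform in the dimension.

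Section 2 defines the model and gives the limit law at tied margins. Section 3 states the lower bound, and Section 4 shows that its range of precisions is sharp. Proofs are in the appendices.

## 2 Theory of the θ-augmented two-way table

### 2.1 Defining the model

Let $K\ge4$ and let $\Delta$ be the simplex of $K\times K$ probability tables $w$. We regard the rows and columns as the $2K$ *vertices* of a complete bipartite graph, whose edges $e$ are the cells. The functional $\theta(w)$ is the vector of row and column sums, indexed by the vertices. It ranges over a product $\Theta$ of two simplices, of dimension $d=2K-2$. Lebesgue measure on a simplex is defined by omitting one coordinate.

**Model 1.** Let $1/K\le\phi\le K^2$ and $\alpha=\phi/K^2$. The proposal $\Pi$ is the Dirichlet distribution on $\Delta$ with all parameters equal to $\alpha$. With $q$ the induced density of $\theta$ and $p$ the uniform density on $\Theta$, the prior is
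$$\Pi^\star(\mathrm dw)=\frac{p}{q(\theta(w))}\,\Pi(\mathrm dw).$$
Given $w$, the observations $\tilde x_n=(x_1,\ldots,x_n)$ are independent draws from $w$.

We call $\Pi^\star(\cdot\mid\tilde x_n)$ the target posterior. The proposal posterior $\Pi(\cdot\mid\tilde x_n)$ is again a Dirichlet distribution.

### 2.2 Balanced partitions

For a set $A$ of vertices, let $b_A(t)$ be the sum of $t$ over the rows in $A$ minus its sum over the columns in $A$. A partition $\mathcal P$ of the vertices is *balanced* for $t$ if $b_A(t)=0$ for every block $A$. A cell *crosses* $\mathcal P$ if its row and column lie in different blocks. Put
$$k(\mathcal P)=\#\{\text{blocks}\}-1,\qquad a(\mathcal P)=\alpha\,\#\{\text{crossing cells}\},$$
$$D(t)=\max\{k(\mathcal P)-a(\mathcal P):\mathcal P\text{ is balanced for }t\}\ \ge0.$$
Informally, making all crossing cells smaller than $\rho$ costs prior probability $\rho^{a}$, but it fixes $k$ linear functions of the margins to accuracy $\rho$. This contributes $\rho^{a-k}$ to their density.

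Call a partition *mixed* if each block contains a row and a column. Balanced partitions for a positive $t$ are mixed. After one row and one column are removed from each block, $K-k-1$ of each remain. The number of noncrossing cells is therefore at most
$$k+1+2(K-k-1)+(K-k-1)^2=(K-k)^2+k.$$
Since $k\le K-1$, every mixed partition satisfies
$$a(\mathcal P)\ \ge\ \phi-\alpha\{(K-k)^2+k\}\ =\ \alpha k(2K-1-k)\ \ge\ \frac{\phi}{K}\,k. \tag{1}$$
Thus $D$ vanishes at all positive margins when $\phi\ge K$. When $\phi<K$, pairing rows with columns shows that uniform margins have $D=(K-1)(1-\phi/K)$.

### 2.3 Posterior distribution at tied margins

Let $t^*\in\Theta$ have entries that are positive multiples of $1/M$, where $M$ is an integer; necessarily $M\ge K$. Write $D=D(t^*)$ and
$$Q(t)=\sum_v\frac{(t_v-t^*_v)^2}{t_v^*}.$$
Let $w^*_{ij}=t_i^*t_j^*$ for row $i$ and column $j$. When $M^2$ divides $n$, we call the dataset with counts $nw^*$ the *independence table* of size $n$. For these data the proposal posterior of $nQ(\theta)$ has the usual $\chi^2_d$ limit.

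**Theorem 1.** *Fix $K$, $\phi$ and $t^*$ as above.*

*(a) Given the independence table of size $n$, the target posterior of $nQ(\theta)$ converges weakly to $\chi^2_{d+D}$ as $n\to\infty$.*

*(b) Suppose that $D>0$ and that the data are sampled from any positive table with margins $t^*$. Then the total variation distance between the target and proposal posteriors of $\theta$ does not tend to zero in probability.*

For example, take $K=10$, uniform margins, and the precision $\phi=1/2$ used in the simulations of Meng and Stephens. The limit has $26.55$ degrees of freedom instead of $18$. The normal approximations of Meng and Stephens and of Lee et al. assume local regularity, which fails at such margins.

## 3 Hardness of sampling from the target posterior

By Theorem 1, the spread of the posterior reveals the solution of an optimization problem. We show that this problem is hard to approximate, and that polynomially many observations already reveal its approximate solution. Below, draws of $\theta$ are rounded to multiples of $n^{-2}$, and total variation refers to the rounded laws.

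**Theorem 2.** *Fix $\epsilon\in(0,1)$ and $\delta<1/2$. There are constants $C_1,\gamma>0$ with the following property. Let the rational $\phi=\phi_K$ and the integer $N=N_K$ be computable in time polynomial in $K$, and suppose that for all large $K$*
$$1/K\le\phi\le(1-\epsilon)K,\qquad N\ge K^{C_1}.$$
*Consider independence tables with margins at least $K^{-C_1}$ and size $N\le n\le N^2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm running in time polynomial in $K$ performs either of the following tasks on all these tables:*

*(a) drawing $\theta$ from a law within total variation distance $\delta$ of the target posterior;*

*(b) estimating the target posterior mean of $Q(\theta)$ within a factor $1+\gamma$, with probability at least $2/3$.*

The theorem covers every fixed rational precision. Since $N$ may be polynomial in $K$, it holds even when the observations are listed one by one. The algorithm is not required to evaluate or estimate $q$.

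## 4 Proposals with large precision

Above the threshold, the weight can be ignored in large samples, uniformly over datasets whose margins are not too small.

**Theorem 3.** *For every $\epsilon>0$ there is a constant $C_2$ with the following property. Let $(1+\epsilon)K\le\phi\le K^2$ and $0<\delta<1/2$. If all empirical margins of $\tilde x_n$ are at least $\kappa>0$, and*
$$n\ge\kappa^{-3}(K/\delta)^{C_2\log K},$$
*then the target and proposal posteriors are within total variation distance $\delta$.*

To compare Theorems 2 and 3 on the same inputs, take $N=2^{\lceil\log_2K\rceil^3}$. Sampling is NP-hard for $1/K\le\phi\le(1-\epsilon)K$. For $(1+\epsilon)K\le\phi\le K^2$ and large $K$, it is accomplished by one Dirichlet draw.

## 5 Discussion and conclusion

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no replacement for kernel density estimation can make θ-augmentation efficient in general. A small precision brings $q_n$ close to the Bayesian bootstrap, but it also creates singularities in $q$. The target posterior inherits these even though the data rule out the sparse tables that cause them. For two-way margins they are removed by a precision slightly above half the dimension of the functional.

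The results have limits. Theorem 2 is a worst-case statement with a large exponent $C_1$, and the margins with $D>0$ form a Lebesgue null set. Theorem 3 needs a quasi-polynomial sample size, and we do not know whether a polynomial one suffices. We have not determined the complexity when $\phi/K\to1$.

## Appendix A  The induced prior density

The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. We use $K^{-3}\le\alpha\le1$ throughout.

### Forest coordinates

Direct each cell from its row to its column. In a table with margins $t$, the net flow out of a vertex set $A$ is $b_A(t)$.

Let $\Phi$ be a forest, with isolated vertices counted as components. Suppose the cells outside $\Phi$ have the required net flow out of each component. Then exactly one real assignment on $\Phi$ gives margins $t$. Indeed, deleting $f\in\Phi$ splits a component, and the net flow out of one part determines $w_f$. This formula has coefficients $0,\pm1$, which gives the following fact.

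**(F)** Changing the other cells by $y$ and the margins by $z$, compatibly with these net flows, changes each cell of $\Phi$ by at most $\|y\|_1+\|z\|_1$.

The cells outside any spanning tree are therefore coordinates on the fibre $\{\theta(w)=t\}$. A change of tree is unimodular, so all trees give the same Lebesgue measure. This remains true on a slice in which some cells are held fixed.

By the *mass* of a set we mean the integral of $\prod_e\alpha w_e^{\alpha-1}$ over it. Let $I(t)\in[0,\infty]$ be the mass of the fibre over $t$. Then $q$ is a constant multiple of $I$.

### Dyadic levels

Let $\mathcal P_u(w)$ be the partition into components of the graph $\{e:w_e>u\}$. The *first forest above $u$* is the first maximal forest of this graph in some fixed ordering of all forests.

Given $\eta>0$ and a positive table $w$, write $\mathcal P^s=\mathcal P_{\eta2^{-s}}$, $k_s=k(\mathcal P^s)$ and $a_s=a(\mathcal P^s)$. For a cell $e$ crossing $\mathcal P^0$, let $\ell_e$ be the number of $s\ge1$ for which it crosses $\mathcal P^s$.

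Join the blocks of $\mathcal P^0$ greedily, always using the largest cell that joins two current blocks. Let $\sigma$ be the set of $k_0$ cells used. Then $\mathcal P^0$, $\sigma$ and $(\ell_f)_{f\in\sigma}$ determine all the $\mathcal P^s$, and
$$w_e\le\eta2^{-\ell_e},\qquad w_f>\eta2^{-\ell_f-1}\ \ (f\in\sigma),\qquad \sum_{f\in\sigma}\ell_f=\sum_{s\ge1}k_s,\qquad \alpha\sum_e\ell_e=\sum_{s\ge1}a_s. \tag{2}$$
The two identities also hold with each $\ell$ truncated at $L$ and the sums restricted to $s\le L$.

### Bounds on the mass

A set $U$ of cells crossing a partition $\mathcal R$ is said to *link* $\mathcal R$ if the following graph on the blocks is connected: two blocks are adjacent when $U$ contains a cell in each direction between them.

**Lemma 1.** *Let $U$ link $\mathcal R$, let $k=k(\mathcal R)$, and let $y^\circ\in[0,K^7\eta]^U$ have at most $k$ nonzero entries. Let $Y$ be the set of $y\ge0$ that have the same net flow out of each block as $y^\circ$ and satisfy $\|y-y^\circ\|_1\le4k\eta$. Then, with the cells outside a spanning tree of the blocks as coordinates,*
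$$\int_Y\prod_{e\in U}\alpha y_e^{\alpha-1}\,\mathrm dy\ \ge\ K^{-C(k+\alpha|U|)}\,\eta^{\alpha|U|-k}.$$

*Proof.* The case $k=0$ is trivial. Otherwise choose $k$ pairs of oppositely directed cells that connect the blocks. Add $\eta$ to both cells of each pair, which preserves the net flows, and declare one cell of each pair dependent.

Now raise each of the other $|U|-k$ cells by any amount in $[0,\eta/K^2]$. As in (F), each dependent cell changes by at most $\eta$. The result lies in $Y$, and its entries are at most $K^8\eta$.

Each dependent cell contributes a factor of at least $K^{-11}\eta^{\alpha-1}$. At most $2k$ free cells start from a positive value, and each of these integrates to at least $K^{-13}\eta^\alpha$. Each remaining cell integrates to $K^{-2\alpha}\eta^\alpha$. Multiplying gives the bound. ∎

Let $B_\rho=\{t\in\Theta:\|t-t^*\|_\infty\le\rho\}$. In the next lemma the dyadic levels are taken with $\eta=1$.

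**Lemma 2.** *Let $\rho=2^{-L}\le M^{-7}$.*

*(i) $I(t)\ge M^{-C(K+\phi)}\rho^{-D}$ for all $t\in B_\rho$.*

*(ii) For any real $h$, the tables with margins in $B_\rho$ and $\sum_{s=1}^L(k_s-a_s)\le DL-h$ have mass at most $(KL)^{CK}2^{-h}\rho^{d-D}$.*

*(iii) For tables with margins in $B_\rho$, the partition $\mathcal P^s$ is balanced for $t^*$ whenever $2^s\ge2K^2M$. Consequently $\int_{B_\rho}I\le(ML)^{CK}\rho^{d-D}$.*

*Proof.* (i) Let $\mathcal R$ attain $D$, and let $\Phi$ consist of a spanning tree in each block. Put $1/(KM)$ on each cell of $\Phi$. The residual margins are nonnegative and balanced. The north-west corner rule, applied within each block, therefore completes this to a table with margins $t^*$, using at most $2K$ further cells.

Put $\eta'=2K\rho\ge\|t-t^*\|_1$, and let $U$ contain all cells crossing $\mathcal R$. Choose a root block. For each other block $A$, produce the net flow $b_A(t)$ by one cell between $A$ and the root. This defines $y^\circ$ with $\|y^\circ\|_1\le\eta'$.

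Let the crossing cells range over the set $Y$ of Lemma 1, applied with $\eta'$. Raise each noncrossing cell outside $\Phi$ by any amount in $[0,1/(2K^3M)]$. By (F), attaining margins $t$ changes each cell of $\Phi$ by at most
$$1/(2KM)+(4K+2)\eta'\le1/(KM),$$
so the table stays nonnegative.

Each cell of $\Phi$ contributes at least $\alpha$. Every other noncrossing cell integrates to $(2K^3M)^{-\alpha}$, except for at most $2K$ cells that integrate to at least $\alpha/(2K^3M)$. The crossing cells contribute at least $K^{-C(K+\phi)}(\eta')^{-D}$. This proves (i).

(ii) Here $\sigma$ is a spanning tree. Truncate the $\ell_e$ at $L$. Classify the tables by $\sigma$, its largest cell $f_0$, and $(\ell_f)_{f\in\sigma}$. There are at most $(KL)^{CK}$ classes. Use all cells except $f_0$ as coordinates on $\Delta$.

Since $w_{f_0}\ge K^{-2}>\rho$, Eqn. (2) bounds the factor of $f_0$ by $2\cdot2^{(1-\alpha)\ell_{f_0}}$. Given the cells outside $\sigma$, fact (F) confines each of the other $d$ tree cells to an interval of length $4K\rho$. If $\ell_f<L$, such a cell integrates to at most $8K\rho\,2^{(1-\alpha)\ell_f}$. If $\ell_f=L$, it integrates to at most $\rho^\alpha=\rho\,2^{(1-\alpha)L}$. Each cell outside $\sigma$ integrates to at most $2^{-\alpha\ell_e}$. By Eqn. (2), the class has mass at most
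$$(8K)^{2K}\rho^d\,2^{\sum_{s=1}^L(k_s-a_s)}.$$

(iii) A block $A$ of $\mathcal P^s$ satisfies $|b_A(t^*)|\le K^22^{-s}+2K\rho<1/M$, so $b_A(t^*)=0$. Hence $k_s-a_s\le D$ except at $O(\log M)$ levels, where it is at most $2K$. Apply (ii) with $h=-CK\log M$. ∎

Define
$$V(\rho)=\int_{Q\le\rho^2}\frac{\mathrm dt}{I(t)}.$$
We have $\|t-t^*\|_\infty^2\le Q(t)\le2KM\|t-t^*\|_\infty^2$. For $\rho<1/M$, the volume of $B_\rho$ lies between $(\rho/K)^d$ and $(2\rho)^d$. Lemma 2(i) bounds $V$ from above, and Lemma 2(iii) with the Cauchy–Schwarz inequality bounds it from below. For $\rho\le M^{-8}$ we obtain
$$\{M\log(1/\rho)\}^{-CK}\rho^{d+D}\ \le\ V(\rho)\ \le\ M^{C(K+\phi)}\rho^{d+D}. \tag{3}$$

## Appendix B  Asymptotics

### Localization of the posterior

**Lemma 3.** *Let $\hat w$ be the empirical table of any $n\ge2$ observations. Under both the target and proposal posteriors, the event $\|w-\hat w\|_1>\rho$ has probability at most $(nK)^{CK^2}e^{-n\rho^2/2}$.*

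*Proof.* Divide the likelihood by its maximum. By Pinsker's inequality, the ratio is at most $e^{-n\rho^2/2}$ on the event. It is at least $(1-1/n)^n\ge1/4$ on the set $A=(1-1/n)\hat w+\Delta/n$, which has volume $v\ge(nK)^{-CK^2}$.

The density of $\Pi$ is at least $\Gamma(\phi)/\Gamma(\alpha)^{K^2}\ge\alpha^{K^2}/2$. The set $\{q>2/v\}$ has volume at most $v/2$, fibres have volume at most one, and $p\ge1$. Hence $p/q\ge v/2$ on at least half of $A$. Both priors therefore give $A$ probability at least $(nK)^{-CK^2}$, and Bayes' rule gives the claim. ∎

For a given $N$, define
$$J(n)=\int_{Q\le N^{-4/5}}e^{-nQ(t)/2}\,\frac{\mathrm dt}{I(t)},$$
and let $\nu_n$ be the probability measure obtained by normalizing this integrand.

**Lemma 4.** *Let $N\ge M^C$ for a sufficiently large $C$, and let the data be the independence table of size $n\in[N,N^{11/10}]$. There is an event $E$, of target posterior probability at least $1-\exp(-N^{1/10})$, given which $\theta$ has posterior density $1+O(N^{-1/20})$ with respect to $\nu_n$. If $\phi\le K$, then also*
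$$\log J(n)=-\tfrac12(d+D)\log n+O(K\log M+K\log\log N). \tag{4}$$

*Proof.* Put $z=\theta(w)-t^*$. The array $w_{ij}-w_{ij}^*-z_it_j^*-t_i^*z_j$ has zero margins, and together with $z$ it gives linear coordinates for $w$. Let $Q'$ be its squared norm with weights $1/w^*_{ij}$. By orthogonality,
$$\sum_e(w_e-w_e^*)^2/w_e^*=Q+Q'.$$

Take $E=\{Q\le N^{-4/5},\ Q'\le N^{-4/5}\}$. These inequalities imply $|w_e/w_e^*-1|\le2MN^{-2/5}$, so $E$ is a product set inside $\Delta$. On $E$, Taylor's formula gives the log likelihood as a constant minus $n(Q+Q')/2$, with error $O(nMN^{-6/5})=O(MN^{-1/10})$. The log Dirichlet density varies on $E$ by $O(K^2MN^{-2/5})$. Integrating out the array proves the claim about the density.

Outside $E$ we have $\|w-w^*\|_1^2>M^{-2}N^{-4/5}$, so Lemma 3 gives the claim about the probability.

Finally, $J(n)\ge e^{-1/2}V(n^{-1/2})$ and
$$J(n)=\int_0^\infty V\bigl(\min\{(2u/n)^{1/2},N^{-2/5}\}\bigr)e^{-u}\,\mathrm du.$$
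Since $d+D\le3K$, Eqn. (3) yields Eqn. (4). ∎

### Proof of Theorem 1

In this proof constants may depend on $K,\phi,t^*$ and $\lambda$. We first show that, for every $\lambda>0$,
$$V(\lambda\rho)/V(\rho)\to\lambda^{d+D}\qquad(\rho\to0). \tag{5}$$

Let $2^{-L-1}<\rho\le2^{-L}$ and $h=\lceil\sqrt L\rceil$, and take dyadic levels with $\eta=1$. Call a level $s\le L$ *optimal* for $w$ if $\mathcal P^s$ is balanced for $t^*$ and attains $D$. On $\{Q\le\rho^2\}$ write $I=I_0+I_1$, where $I_1$ is the mass of the tables with more than $h$ nonoptimal levels.

There are finitely many partitions. By Lemma 2(iii), these tables therefore satisfy $\sum_{s=1}^L(k_s-a_s)\le DL-ch+C$. By Lemma 2(ii) and Markov's inequality, the set
$$S=\{t:Q(t)\le\rho^2,\text{ and }I_1(t)>\rho^{-D}/L\text{ or }I(t)=\infty\}$$
has volume at most $L^C2^{-ch}\rho^d$. Outside $S$, Lemma 2(i) gives $I_0=(1-o(1))I$ uniformly.

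Call $s$ *stable* for $w$ if it is optimal, $s\le L-h$, and no cell has its value in $(2^{-s-h},2^{-s+h}]$. Every table counted in $I_0$ has $L-O(h)$ stable levels.

Fix $s$, and consider the tables with margins $t^*+z$ for which $s$ is stable. Multiply the cells crossing $\mathcal P^s$ by $\lambda$. Since $\mathcal P^s$ is balanced for $t^*$, the net flows become those required for the margins $t^*+\lambda z$. Adjust the first forest above $2^{-s}$ to attain these margins.

The forest cells exceed $2^{-s+h}$, and by (F) they change by $O(2^{-s-h})$. For large $L$ the graph above $2^{-s}$ is thus unchanged, so the map is injective. It scales $a_s/\alpha-k_s$ free coordinates by $\lambda$, and it multiplies the integrand by $(1+o(1))\lambda^{(\alpha-1)a_s/\alpha}$. Mass is therefore multiplied by $(1+o(1))\lambda^{-D}$. Averaging over $s$ gives, uniformly,
$$I(t^*+\lambda z)\ge(1-o(1))\lambda^{-D}I_0(t^*+z).$$

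Integrate the reciprocal, using Lemma 2(i) when $t^*+z\in S$. We obtain
$$V(\lambda\rho)\le(1+o(1))\lambda^{d+D}V(\rho)+L^C2^{-ch}\rho^{d+D}.$$
The last term is $o(V(\rho))$ by Eqn. (3). The same inequality with $1/\lambda$ in place of $\lambda$ completes the proof of Eqn. (5).

For (a) we use Karamata's Abelian theorem (Feller, 1971, Section XIII.5). It states that if the distribution function of a finite measure on $[0,\infty)$ varies regularly at zero with index $\beta$, then its Laplace transform varies regularly at infinity with index $-\beta$. Hence
$$\int_{Q\le M^{-16}}e^{-nQ/2}\,\frac{\mathrm dt}{I(t)}$$
varies regularly in $n$ with index $-(d+D)/2$. Restricting the integral to $Q\le n^{-4/5}$ changes it by $O(e^{-n^{1/5}/2})$. By Lemma 4 with $N=n$, the posterior mean of $e^{-unQ/2}$ tends to $(1+u)^{-(d+D)/2}$ for every $u\ge0$. This proves (a).

For (b), suppose that the distance tends to zero in probability. It then tends to zero along some deterministic sequence of datasets whose empirical tables are within $O(n^{-1/2})$ of the true table. By Stirling's formula, the proposal posterior densities of $\sqrt n(\theta-t^*)$ are eventually bounded below on each compact set.

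The ratio of the two posterior densities is $c_n/I$ for some constants $c_n$. Thus $c_n/I(t^*+z/\sqrt n)\to1$ in $L^1$ on compact sets of $z$. It follows that $V(2/\sqrt n)/V(1/\sqrt n)\to2^d$, which contradicts Eqn. (5). ∎

## Appendix C  Details regarding Section 3

### Hardness of approximating $D$

**Lemma 5.** *Under the assumptions on $\phi$ in Theorem 2, there are $c_0,C_0>0$, depending only on $\epsilon$, such that approximating $D(t^*)$ within $c_0K$ is NP-hard, even for $M\le K^{C_0}$.*

*Proof.* Consider $T$ triples, with each element belonging to at most three of them. Let $\mu$ be the largest number of pairwise disjoint triples. It is NP-hard to approximate $\mu$ within some constant factor greater than one (Kann, 1991; Arora et al., 1998). Each triple meets at most six others, so $\mu\ge T/7$. Approximating $\mu$ within $c_1T$ is therefore NP-hard for some $c_1>0$.

We may assume that $T$ is large and, after adding or removing unused elements, that there are exactly $3T$ elements. Fix an integer $A\ge\max(4/\epsilon,33/c_1)$, and put
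$$K=AT,\qquad H=A^2,\qquad P=K-3T-1\ge\phi.$$
Take as symbols the $3T$ elements, $P$ padding symbols and $2T$ filler symbols. Number them by distinct integers $s\in\{1,\ldots,2K\}$. With $R=3H(2K)^{3H}+1$, give symbol $s$ the code $\sum_{l=0}^{3H}s^lR^l$.

A sum of at most $3H$ codes has no carries in base $R$. It determines the power sums of orders $0,\ldots,3H$, and hence the multiset of symbols.

Create one row for each triple, with weight the sum of its three codes. Create one row for each padding or filler symbol, and one column for each element or padding symbol, with weight the corresponding code. This gives $K-1$ rows and $K-1$ columns. Add a last row and a last column that bring both totals to $M$, defined as $3K$ times the largest code. Dividing by $M$ defines $t^*$, and $M\le K^{C_0}$.

The $P$ padding pairs, the $\mu$ triples of a maximum matching together with their elements, and one remaining block form a balanced partition. Hence $D\ge P+\mu-\phi$.

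Conversely, take any balanced partition. At most $2+2K/H$ blocks contain the last row, the last column, or more than $H$ vertices. In every other block, the rows and the columns carry the same multiset of symbols. Such a block contains either a padding pair or a triple together with its three elements, so there are at most $P+\mu$ of them. Thus
$$k\le k_1:=P+\mu+1+2K/H,\qquad\text{where }0\le K-k_1\le3T.$$

By Eqn. (1), $k-a\le f(k):=k-\phi+\alpha\{(K-k)^2+k\}$. The function $f$ is convex and $f(0)=0$, so $D\le\max\{0,f(k_1)\}$. Using $\alpha\le1/K$, we conclude that
$$0\le D-(P+\mu-\phi)\le11T/A+2.$$
With $c_0=c_1/(3A)$, an approximation of $D$ within $c_0K$ gives $\mu$ within $c_1T$. ∎

### Proof of Theorem 2

Take $t^*$ from Lemma 5. We show that an algorithm for either task estimates $D$ within $c_0K$ with high probability.

Fix an integer $g\ge10$. Let $r$ be the least integer with $n_0:=M^2g^{r+1}\ge N$, and put
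$$n_j=n_0(1+1/g)^j,\qquad 0\le j\le r+1.$$
These are integer multiples of $M^2$. For large $C_1$ they lie in $[n_0,n_0^{11/10}]\subseteq[N,N^2]$, and $r\ge\log N/(2\log g)$. Also $r$ is at most polynomial in $K$, because $N$ is computable in polynomial time. We apply Lemma 4 with $n_0$ in place of $N$.

Suppose that we have a sampler as in (a), and put $\beta=(1/2-\delta)/2$. For $1\le j\le r$, run it $Kr$ times on the independence table of size $n_j$. Let $y_j$ be the sample median of $n_jQ(\theta)$. Rounding changes this statistic by $O(KM/n_j)=o(1)$. By Lemma 4 and Hoeffding's inequality, with probability tending to one,
$$\nu_{n_j}(n_jQ\le y_j+1)\ge\beta,\qquad \nu_{n_j}(n_jQ\ge y_j-1)\ge\beta\qquad(1\le j\le r).$$
On this event,
$$\frac{J(n_{j+1})}{J(n_j)}=\int e^{-n_jQ/(2g)}\,\mathrm d\nu_{n_j}\ge\beta e^{-(y_j+1)/(2g)},$$
$$\frac{J(n_{j-1})}{J(n_j)}=\int e^{n_jQ/(2g+2)}\,\mathrm d\nu_{n_j}\ge\beta e^{(y_j-1)/(2g+2)}.$$

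Take logarithms and sum each inequality over $j$. The left-hand sides telescope, and Eqn. (4) evaluates them. Both $g\log(1+1/g)$ and $(g+1)\log(1+1/g)$ are within $1/g$ of one. The average $\bar y$ of the $y_j$ therefore satisfies
$$|\bar y-d-D|\le\frac{3K}{g}+Cg\log(1/\beta)+C(g\log g)K\,\frac{\log M+\log\log N}{\log N}. \tag{6}$$
Choose first $g$ and then $C_1$ large. Since $M\le K^{C_0}$ and $N\ge K^{C_1}$, the right-hand side is below $c_0K/2$ for large $K$. Lemma 5 now gives $\mathrm{NP}\subseteq\mathrm{BPP}$.

For (b), let $y_j=\int n_jQ\,\mathrm d\nu_{n_j}$ instead. The two ratio inequalities hold by Jensen's inequality, so Eqn. (6) holds again. As $Q\le4M$ on $\Theta$, Lemma 4 shows that the posterior mean of $n_jQ$ is $(1+o(1))y_j+o(1)$. By repeating the estimator and taking medians, we obtain all $r$ posterior means within a factor $1+\gamma$ with high probability. The additional error in $\bar y$ is at most $4\gamma K+o(K)$, so $\gamma=c_0/10$ suffices. ∎

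## Appendix D  Details regarding Section 4

Here $\phi\ge(1+\epsilon)K$, and constants may depend on $\epsilon$. Let $t$ have all entries at least $\kappa/2$ and satisfy $I(t)<\infty$. Write $\Pi_t$ for the normalized mass on its fibre.

We show that under $\Pi_t$ the cells that are not too small connect all the vertices with high probability. Those cells can then absorb a small change in the margins.

### Merging of components

**Lemma 6.** *For $0<\eta\le\kappa/(4K^8)$ and every integer $h\ge1$,*
$$\Pi_t\bigl\{0<a(\mathcal P_{K^7\eta})\le2a(\mathcal P_{\eta2^{-h}})\bigr\}\le K^C2^{-ch}.$$

*Proof.* Call the tables in this event *bad*. Every vertex has a cell exceeding $K^7\eta$, so all partitions at or below this threshold are mixed. By Eqn. (1), they satisfy $a\ge(1+\epsilon)k$.

*Step 1: types.* Given a bad table, choose the first $u\in\{jK^4\eta:1\le j\le K^2+1\}$ such that no cell is within $4K^2\eta$ of $u$. One exists because there are only $K^2$ cells.

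Let $\Phi$ be the first forest above $u$, and let $\mathcal R=\mathcal P_u$. By a fixed rule, choose cells $\Psi$ with values in $(\eta,u]$ that extend $\Phi$ to a maximal forest above $\eta$. Let $\sigma$ be the greedy set in Eqn. (2). We call $(u,\Phi,\Psi,\sigma)$ the *type* of the table.

The type determines the set $B$ of cells crossing $\mathcal P_\eta$. Put $U=\Psi\cup B$, $k=k(\mathcal R)$ and $a=a(\mathcal R)$. Then
$$1\le k=|\Psi|+|\sigma|\le a,\qquad \alpha|U|\le a.$$
Let $G(u,\Phi)$ be the set of all tables in the fibre whose first forest above $u$ is $\Phi$.

*Step 2: slices.* Fix a type and the values of the cells outside $\Phi\cup U$. Suppose that the resulting slice contains a bad table $w$ of this type.

By (F), applied to $\Phi\cup\Psi$, every $w'$ in the slice with $\sum_{e\in B}w'_e\le K^2\eta$ satisfies $\|w'-w\|_\infty\le2K^2\eta$. This includes all bad tables of the given type.

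By the choice of $u$, every $w'$ in the slice with $\|w'-w\|_\infty\le4K^2\eta$ lies in $G(u,\Phi)$. For such $w'$, each cell of $\Phi$ has relative change at most $4/K^2$. Hence $\prod_{f\in\Phi}\alpha (w'_f)^{\alpha-1}$ is within a constant factor of its value $W$ at $w$.

*Step 3: the bad mass in the slice.* Use $B\setminus\sigma$ as coordinates and fix $(\ell_f)_{f\in\sigma}$. Each cell of $\Psi$ contributes at most $\eta^{\alpha-1}$. By Eqn. (2), the corresponding mass is at most
$$CW2^k\eta^{\alpha|U|-k}\,2^{-\sum_{s\ge1}(a_s-k_s)}.$$
With $c'=\epsilon/(2+\epsilon)$ we have $a_s-k_s\ge c'(a_s+k_s)$. For a bad table, $a_s\ge a/2$ when $s\le h$. Therefore
$$\sum_{s\ge1}(a_s-k_s)\ge c'ha/2+c'\sum_{f\in\sigma}\ell_f.$$
Summing the geometric series over the $\ell_f$, the bad tables of this type have mass at most
$$WC^k\eta^{\alpha|U|-k}2^{-c'ha/2}. \tag{7}$$

*Step 4: the mass of $G(u,\Phi)$ in the slice.* The slice is a polytope. Let $w^\circ$ be an extreme point that minimizes the sum of the cells in $B$. Step 2 gives $\|w^\circ-w\|_\infty\le2K^2\eta$.

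The positive cells of $w^\circ$ in $\Phi\cup U$ contain no cycle, since otherwise we could perturb them alternately in either direction. They include all of $\Phi$. So at most $k$ of them lie in $U$, and each of these is at most $u+2K^2\eta\le K^7\eta$.

The partition $\mathcal P_\eta$ has at least two blocks. Two blocks of $\mathcal R$ lying in different blocks of $\mathcal P_\eta$ are joined in both directions by cells of $B$. Thus $U$ links $\mathcal R$, and Lemma 1 applies to the restriction of $w^\circ$ to $U$.

By (F), each $y\in Y$ extends through $\Phi$ to a table in the slice within $2K^2\eta+4K\eta\le4K^2\eta$ of $w$. By Step 2, the mass of $G(u,\Phi)$ in the slice is therefore at least
$$WK^{-Ca}\eta^{\alpha|U|-k}. \tag{8}$$

*Step 5: summation.* Compare Eqns. (7) and (8), and integrate over the fixed cells. This gives
$$\Pi_t(\text{bad, with the given type})\le\bigl(K^C2^{-c'h/2}\bigr)^a\,\Pi_t\{G(u,\Phi)\}.$$
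Given $(u,\Phi)$, there are at most $(2K^2)^k\le(2K^2)^a$ choices of $(\Psi,\sigma)$. We may assume $2K^{C+2}2^{-c'h/2}\le1$, since otherwise the lemma is trivial. As $a\ge1$, the sum over these choices is at most $2K^{C+2}2^{-c'h/2}\,\Pi_t\{G(u,\Phi)\}$. For each of the $K^2+1$ values of $u$, the sets $G(u,\Phi)$ are disjoint. Summing proves the lemma. ∎

### Proof of Theorem 3

Take $h=\lceil C\log(K/\delta)\rceil$ with $C$ large. Apply Lemma 6 at the scales
$$\eta_1=\kappa/(4K^8),\qquad \eta_{i+1}=K^{-7}2^{-h}\eta_i,$$
for $\lfloor2\log_2K\rfloor+1$ rounds. With $\Pi_t$-probability at least $1-\delta/20$, every round that starts with $a>0$ at least halves $a$. For mixed partitions $a\in\{0\}\cup[1,K^2]$, so the final value is zero. With this probability, then, the cells above a deterministic threshold
$$\eta_*\ge\kappa(K/\delta)^{-C\log K}$$
connect all the vertices.

Put $\rho=\delta\eta_*/(200K^2)$, and let $\|t'-t\|_1\le2\rho$. There are at least $20K^2/\delta$ disjoint intervals $[u-2\rho,u+2\rho]$ with $u\in[\eta_*/2,\eta_*]$. For one of them, the $\Pi_t$-probability that it contains the value of some cell is at most $\delta/20$. Fix this $u$. With probability at least $1-\delta/10$, the graph above $u$ is connected and no cell lies in the interval.

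On this event, adjust the first forest above $u$, which is a spanning tree, to obtain the margins $t'$. By (F), each cell moves by at most $2\rho$. The graph above $u$ is unchanged, so the map is an injective piecewise translation. It multiplies the integrand by at least $(1+2\rho/u)^{-2K}\ge1-\delta/100$. Hence
$$I(t')\ge(1-\delta/8)\,I(t). \tag{9}$$

Let $\hat t$ be the empirical margins. Eqn. (9) applies to almost every pair $t,t'$ in the ball $\{\|t-\hat t\|_1\le\rho\}$. Conditionally on $\theta$ lying in this ball, the target and proposal posteriors are therefore within total variation distance $\delta/8$.

Since $\|\theta(w)-\hat t\|_1\le2\|w-\hat w\|_1$, Lemma 3 shows that each posterior gives the ball probability at least $1-\delta/4$ once $n\ge(CK/\rho)^3$. This holds under the hypothesis of the theorem when $C_2$ is large. The distance between the two posteriors is then at most $\delta/8+\delta/2<\delta$. ∎
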